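# A Dichotomy for General Frameworks for Learning Smallest Models from Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smallest decision trees, sets, lists, and diagrams can be computed in fixed-parameter time, where the parameter is the model size plus the maximum number $\delta$ of features on which two examples differ. We determine which data parameters can replace $\delta$ in a framework that serves all model types. We consider binary data and effectively given model types that are closed under fixing and renaming features. The parameter may be any label-independent measure that stays bounded when we delete examples or features, negate features, or add one feature. If bounding the parameter excludes an explicit family of submatrices, called anchored crossings, then learning a smallest model is fixed-parameter tractable for every such model type. Otherwise it is W[1]-hard for one fixed, purpose-built type. This dividing line lies strictly beyond monadic dependence, the limit of first-order model checking.

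## 1. Introduction

A symbolic classifier is easy to inspect only while it is small, and finding a smallest one that fits given data is NP-hard for the usual model types. The problem is even W[2]-hard parameterized by the model size $s$ [21, 22], so a fixed-parameter algorithm has to exploit some property of the data. Ordyniak and Szeider [22] found such a property for decision trees: a bound $\delta$ on the number of features on which two examples differ. Ordyniak, Paesani, Rychlicki, and Szeider [21] then developed a framework in which the same parameter serves decision sets, decision lists, binary decision diagrams, and ensembles. This raises the question of how general such a framework can be. *Which properties of the data make it tractable to learn smallest models, whatever their type?*

Logic suggests an answer. The existence of a model of size $s$ is a first-order property of the labeled incidence graph of the data. On hereditary graph classes, the limit of tractable first-order model checking is now known to be *monadic dependence* [8, 9]. This answer, however, misses $\delta$ itself. Take the vertices of any graph as features and its edges as examples. Then $\delta\le 4$, although first-order model checking on these data sets is as hard as on arbitrary graphs.

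In this paper we find the correct dividing line for binary data. We allow every effectively given model type that is closed under fixing and renaming features. This includes the types above, as well as formulas, circuits, and threshold networks. We classify all *regular* data parameters, which are those that ignore the labels and remain bounded under deleting examples or features, negating features, and adding one feature.

The obstruction is an *anchored crossing*. Roughly, this is a subdivided complete bipartite graph that is tied, by many short disjoint connections, to the features on which one pair of examples differs. We call a parameter *tame* if bounding it excludes large anchored crossings of each fixed length.

**Main Theorem.** *Let $\kappa$ be a regular parameter of binary data. If $\kappa$ is tame, then learning a smallest model is fixed-parameter tractable parameterized by $s+\kappa$ for every model type satisfying (M1)–(M3) of Section 3. If $\kappa$ is not tame, then the problem is W[1]-hard for one such type $\Gamma^*$, which does not depend on $\kappa$.*

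| data parameter $\kappa$ | tame? | parameterized by $s+\kappa$ |
|---|---|---|
| $\delta$ | ✓ | FPT for all model types |
| rank-width, twin-width | ✓ | FPT for all model types |
| order of a largest subdivided clique that branches at an example | ✓ | FPT for all model types |
| number of deleted examples plus $\delta$ of the rest | – | W[1]-hard for $\Gamma^*$ |
| largest rank-width of the data on a difference set | – | W[1]-hard for $\Gamma^*$ |

Table 1: Some consequences of our results (Corollaries 14 and 18).

Our algorithm starts with a polynomial-time feature selection step, which preserves an optimal model of size at most $s$ for all model types at once. The main structural result is that, on tame data, what remains after this step is monadically dependent. This explains the role of $\delta$: it permits us to discard the features responsible for the logical complexity of the data. By the hardness result, every regular parameter that supports a general framework works for this same reason, unless W[1]-hard problems are fixed-parameter tractable.

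The theorem has two limitations. First, $\Gamma^*$ is built for the reduction. The lower bound therefore delimits general frameworks, and a particular model type may be tractable on more data. Second, we give no explicit bound on the dependence of the run-time on $s+\kappa$, and we do not claim that this dependence is computable.

## 2. Related Work

**Learning Smallest Models.** The algorithm of [22] was extended to large domains by Eiben et al. [13], to tree ensembles by Komusiewicz et al. [19], and to few misclassifications by Gahlawat and Zehavi [15]. Dabrowski et al. [3] showed that smallest decision trees can be found in fixed-parameter time parameterized by rank-width alone. Our results do not subsume these, since we use binary features, exact classification, and $s$ as a parameter. The closest work is [21], which fixes the parameter $\delta$ and verifies an extension property for each model type. Our feature selection step iterates a variant of the branching sets of [22], which [21] uses for decision diagrams. In those papers the selected set has bounded size. Here it is unbounded, and we control its structure.

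**First-Order Logic.** Model checking is fixed-parameter tractable on nowhere dense [18], monadically stable [5], and monadically dependent classes [9]. Van Bergerem, Grohe, and Ritzert [2] studied the different problem of learning first-order queries over a background graph. We rely on the forbidden subgraphs for monadic dependence found by Dreier, Mählmann, and Toruńczyk [8], from which our crossings are derived, and on the neighborhood bound of Dreier et al. [6].

## 3. Preliminaries

**Classification Instances.** A *data set* is a pair $D=(E,F)$ of a finite set $F$ of features and a set $E\subseteq\{0,1\}^F$ of examples. We call $e(f)$ the *entry* between $e$ and $f$. The *incidence graph* of $D$ joins $e$ and $f$ if $e(f)=1$. The *difference set* $\delta(e,e')$ consists of the features on which $e$ and $e'$ differ, and the *diameter* of $D$ is the largest size of a difference set. When features are deleted, examples that become equal are merged. A *classification instance* (CI) is a triple $C=(E,F,\mu)$ with $\mu:E\to\{0,1\}$. If both labels occur, the diameter lies between the parameter $\delta$ of [21] and $2\delta$.

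**Model Types.** A model $M$ has a size $\|M\|$ and a set $F(M)$ of features. It maps each assignment of $F(M)$ to $0$, $1$, or "undefined". It is a *model for* $C$ if $M(e)=\mu(e)$ for all $e\in E$. A *model type* is a set of models with the following properties.

- **(M1)** $|F(M)|\le\|M\|$.
- **(M2)** If some features of $M$ are fixed to constants, the resulting function is computed by a model of size at most $\|M\|$ that uses only the remaining features.
- **(M3)** Renaming features injectively yields a model of the same size. Given $s$, one can compute a finite list of models of size at most $s$ that contains every model of size at most $s$, up to renaming and equality of the computed functions.

Decision trees, sets, lists, and binary decision diagrams, with the sizes used in [21], are model types. Indeed, fixing a feature only removes literals and rules or bypasses nodes. The same holds for their ensembles (taken as multisets) and for free and ordered diagrams. Formulas, circuits, and threshold networks are also model types if constants are allowed and size counts inputs and wires.

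**Data Parameters.** A *data parameter* $\kappa$ assigns a natural number to every data set and is invariant under renaming. It is *regular* if there is a computable nondecreasing function $g$ such that $\kappa(D')\le g(\kappa(D))$ in both of the following situations.

- **(R1)** $D'$ arises from $D$ by deleting any examples and features and negating any features.
- **(R2)** $D$ arises from $D'$ by deleting one feature.

The diameter is regular, and so are the rank-width and twin-width of the incidence graph.

**Considered Problems.** For a model type $\Gamma$, we study the following problem from [21].

> $\Gamma$-MINIMUM MODEL SIZE ($\Gamma$-MMS)
> *Instance:* A CI $C$ and an integer $s$.
> *Task:* Output a model for $C$ of type $\Gamma$ and size at most $s$, or decide that there is none.

By *fixed-parameter tractable* we mean solvable by one algorithm in time $f(\text{parameter})\cdot(\text{input size})^{O(1)}$ for some function $f$. We also use an auxiliary problem, in which repeated examples are allowed.

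> FITTING
> *Instance:* A data set $(E,F)$, an integer $k\ge1$, and a relation $Q_e\subseteq\{0,1\}^k$ for every $e\in E$.
> *Question:* Are there $f_1,\dots,f_k\in F$ with $(e(f_1),\dots,e(f_k))\in Q_e$ for every $e\in E$?

In a *relaxed solution*, each $f_p$ may also be one of the constants $0$ and $1$.

**Monadic Dependence.** A *transduction* takes a fixed number of copies of each vertex of a graph, colors the vertices arbitrarily with a fixed number of colors, defines new relations by fixed first-order formulas, and restricts to a subset of the vertices. A graph class is *monadically dependent* if no transduction produces all graphs from it. Transductions compose, and hence preserve this property.

A *link* is a non-constant function $\rho:\{-1,0,1\}\to\{0,1\}$. It is an *equality link* if $\rho(-1)=\rho(1)$ and an *order link* otherwise. A relation between objects with indices $i$ and $i'$ *follows a link* if it equals $\rho(\operatorname{sgn}(i-i'))$ for some link $\rho$. In that case, two objects on the same side with indices $i_1\ne i_2$ are distinguished by an object on the other side with index $i_1$ or $i_2$.

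**Fact 1** ([8, Theorem 1.6]). *Suppose that a class of bipartite graphs is not monadically dependent. Then there is an $r\ge1$ such that, for every $n$, some graph in the class has distinct vertices $a_i,c^1_{ij},\dots,c^r_{ij},b_j$ $(i,j\in[n])$ with the following properties. Adjacency between $a_i$ and $c^1_{i'j}$ follows a link in $i,i'$. Adjacency between $c^r_{ij}$ and $b_{j'}$ follows a link in $j,j'$. Adjacency between $c^t_{ij}$ and $c^{t+1}_{i'j'}$ takes one value if $(i,j)=(i',j')$ and the other value otherwise. Adjacency between non-consecutive layers is constant.*

This covers the flipped star and half-graph crossings of [8]. The other two families there, flipped clique crossings and comparability grids, contain triangles from order three on.

**Fact 2** ([6]). *Let $\mathcal G$ be monadically dependent and $\eta>0$. For $G\in\mathcal G$ and $\emptyset\neq S\subseteq V(G)$, there are $O_{\mathcal G,\eta}(|S|^{1+\eta})$ distinct sets $N(v)\cap S$.*

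**Fact 3** ([1, 20]). *A monadically dependent class that is closed under subgraphs is nowhere dense. Its $n$-vertex graphs therefore have $O(n^{1+\eta})$ edges for every $\eta>0$.*

Let $\nabla_r(G)$ be the maximum of $|E(K)|/|V(K)|$ over all graphs $K$ that have a subdivision in $G$ with at most $r$ new vertices per edge. Given a linear order of $V(G)$, a vertex $a$ *weakly $r$-reaches* $b$ if $b$ is the least vertex of some $a$–$b$ path with at most $r$ edges.

**Fact 4** ([11, 17]). *There are computable integers $\gamma_r\ge1$ and a polynomial-time algorithm that, given $G$ and $r$, finds an order in which every vertex weakly $r$-reaches at most $(\nabla_{2r}(G)+2)^{\gamma_r}$ vertices.*

**Homogenization.** Consider boundedly many families of examples and features, each indexed by a row $i$, a column $j$, or a pair $(i,j)$. If the index ranges are large enough, the product Ramsey theorem [16] provides as many rows and columns as desired on which the following holds. The entry between two members depends only on their families, on the order of their rows if both have one, and on the order of their columns if both have one. Any bounded amount of further information about a member, such as its label, can also be made constant on each family. We call this step *homogenizing*.

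## 4. The Framework

This section defines tameness and shows that feature selection turns tame data into monadically dependent data.

### 4.1. Anchored Crossings

An *anchored crossing* of *length* $m\ge2$ and *order* $n$ in a data set consists of an integer $0\le\ell\le m-2$, layers $L_0,\dots,L_m$, and two examples $e^0,e^1$ called *anchors*. Even layers consist of features and odd layers of examples. For $i,j\in[n]$, the elements are

- $L_t(i)$ for $t\le\ell$ (the *row layers*),
- $L_t(i,j)$ for $\ell<t<m$ (the *cell layers*), and
- $L_m(j)$ (the *column layer*).

We require the following.

- **(C1)** For $t\le\ell$, the entries between $L_t$ and $L_{t+1}$ follow a link in the rows.
- **(C2)** For $\ell<t<m-1$, the entry between $L_t(i,j)$ and $L_{t+1}(i',j')$ takes one value if $(i,j)=(i',j')$ and the other value otherwise.
- **(C3)** The entries between $L_{m-1}$ and $L_m$ follow a link in the columns.
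- **(C4)** The entries between any other feature layer and example layer are constant.
- **(C5)** Each anchor is constant on each feature layer, and $L_0\subseteq\delta(e^0,e^1)$.

The numbers $m$ and $\ell$, the links, and the constants form the *shape* of the crossing. There are finitely many shapes of each length.

A class of data sets is *tame* if, for every $m$, the anchored crossings of length $m$ in its members have bounded order. A parameter $\kappa$ is *tame* if $\{D:\kappa(D)\le t\}$ is tame for every $t$.

Call an element *inner* if its indices lie in $[2,n-1]$. Inner elements are pairwise distinct. Indeed, an inner element of $L_t$ is non-constant exactly on the layers next to $L_t$. This determines $t$ unless $m=2$, and in that case elements of $L_0$ vary with the row while those of $L_2$ vary with the column. Within a layer, (C1)–(C3) determine the indices.

### 4.2. Selecting Features

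Fix an order of $E$ and let $e_1$ be the first example.

**Algorithm 1:** Feature selection for all model types.

```
Input:  a CI (E, F, μ) and an integer s
Output: a set R_s ⊆ F
1: R_0 ← ∅
2: for t = 0, …, s do
3:     group the examples by their label and their values on R_t
4:     W_t ← the first example of every group
5:     R_{t+1} ← union of δ(w, e_1) over all w ∈ W_t
6: return R_s
```

The first example of a group stays first when the group is refined. By induction, $R_t\subseteq R_{t+1}$ for all $t$.

**Lemma 5.** *Let $M$ be a model for $C$, of any model type, with $\|M\|\le s$. Then there is a model $M'$ for $C$ of the same type with $\|M'\|\le\|M\|$ and $F(M')\subseteq R_s$.*

*Proof.* By (M1), there is a $t\le s$ with $F(M)\cap R_t=F(M)\cap R_{t+1}$. Obtain $M'$ from (M2) by fixing each feature of $F(M)\setminus R_t$ to its value in $e_1$. Let $e\in E$, and let $w\in W_t$ be the first example of its group. Then $w$ agrees with $e_1$ outside $R_{t+1}$, and so on all fixed features. Hence $M'(e)=M'(w)=M(w)=\mu(w)=\mu(e)$. □

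### 4.3. The Structure of the Selected Features

A sequence of examples and an equally long sequence of features are *linked* if their entries follow a link. This is preserved when both are restricted to the same indices. The next lemma is a known fact about unavoidable submatrices (see [4]), in an order-preserving form.

**Lemma 6.** *For every $n$, every sufficiently long sequence of examples that differ pairwise on $R\subseteq F$ has a subsequence of length $n$ that is linked to a sequence of features from $R$.*

*Proof.* Let the examples be $w_1,w_2,\dots$, and for $i<j$ choose $z_{ij}\in R\cap\delta(w_i,w_j)$. By Ramsey's theorem we may assume that $w_h(z_{ij})$ equals a constant $v_1,\dots,v_5$ in the respective cases $h<i$, $h=i$, $i<h<j$, $h=j$, and $h>j$. Since $v_2\ne v_4$, one of $(v_1,v_2,v_5)$ and $(v_1,v_4,v_5)$ is non-constant. Accordingly, $(z_{2i,2i+1})_i$ is linked to $(w_{2i})_i$ or to $(w_{2i+1})_i$. □

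An *anchored chain* of length $\ell$ is a list $X_0,\dots,X_\ell$ of equally long sequences such that consecutive sequences are linked and $X_0$ consists of features from a single difference set.

**Lemma 7.** *For all $t$ and $n$ there is an $N$ such that, in every CI, every sequence of $N$ distinct features from $R_t$ has a subsequence of length $n$ that ends an anchored chain of length at most $2t$.*

*Proof.* We use induction on $t$. The case $t=0$ is vacuous. Let $y_1,y_2,\dots\in R_{t+1}$, and choose $w_i\in W_t$ with $y_i\in\delta(w_i,e_1)$. After homogenizing, $w_i(y_j)=\rho(\operatorname{sgn}(i-j))$ for some function $\rho$, and neither $e_1(y_i)$ nor $\mu(w_i)$ depends on $i$.

If $\rho$ is constant, then all $y_j$ lie in $\delta(w_1,e_1)$ and form a chain of length $0$. Otherwise $(w_i)$ and $(y_i)$ are linked, and so the $w_i$ are distinct. They have the same label and belong to different groups, so they differ pairwise on $R_t$. Lemma 6 links a long subsequence of them to features $z_i\in R_t$, which are then distinct. By induction, a subsequence of $(z_i)$ of length $n$ ends an anchored chain. We append the corresponding subsequences of $(w_i)$ and $(y_i)$. □

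**Theorem 8.** *Fix a tame class $\mathcal D$ and an integer $s$. For every CI whose data set lies in $\mathcal D$, take the subgraph of the incidence graph induced by $E\cup R_s$. These graphs form a monadically dependent class.*

*Proof.* Suppose not, and take $r$ and arbitrarily large layers $a,c^1,\dots,c^r,b$ from Fact 1. After homogenizing, each layer consists only of features or only of examples. The two kinds alternate, because consecutive layers have edges between them.

If $a$ consists of features, apply Lemma 7 to $(a_i)_i$. Otherwise, apply it to one column $(c^1_{ij})_i$ and append $a$ to the resulting chain. In both cases, after restricting the rows, $a$ ends an anchored chain $X_0,X_1,\dots$ of length at most $2s+1$. Let $e^0,e^1$ be examples with $X_0\subseteq\delta(e^0,e^1)$. We regard the chain as indexed by rows and homogenize all layers, making $e^0$ and $e^1$ constant on each feature layer.

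Call two layers *joined* if the entries between them are not constant. If a chain layer is joined to another chain layer or to some $c^t$, then these entries follow a link in the rows. No chain layer is joined to $b$.

Take a shortest path of joined chain layers from $X_0$ to a chain layer that is joined to some $c^t$. Such a path exists because $a$ is joined to $c^1$. Choose $t$ maximal for the last layer of this path, and append $c^t,\dots,c^r,b$. The resulting layers satisfy (C1)–(C3) and (C5). They satisfy (C4) by Fact 1, the minimality of the path, and the maximality of $t$.

Thus $\mathcal D$ contains anchored crossings of length at most $2s+r+2$ and arbitrarily large order, a contradiction. □

## 5. Fitting on Monadically Dependent Data

For a fixed monadically dependent class, the tractability of FITTING is a special case of [9], and we do not claim it as new. The class in Theorem 8, however, varies with $s$ and $\kappa$. We therefore give a direct proof that exhibits a single algorithm with an absolute exponent. It uses ideas from low-crossing partitions [23], induced subdivisions [12], and counting with weak reachability [10]. See [6, 7] for related decompositions. In this section, hidden constants may depend on everything except the input graph.

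**Lemma 9.** *Let $\mathcal G$ be monadically dependent, $r\ge1$, and $\eta>0$. If $G\in\mathcal G$ has $n$ vertices and an orientation of out-degree at most $\Delta$, where $\Delta\ge1$, then $\nabla_r(G)=O(\Delta^{r+2}n^\eta)$.*

*Proof.* Consider a subdivision of $K$ in $G$ with at most $r$ new vertices per edge. Discard the at most $\Delta|V(K)|$ edges of $K$ whose ends are adjacent in $G$. Every remaining path has an internal vertex.

Mark each vertex of $G$ independently with probability $q=1/(2(r+2)\Delta)$. Call a path *good* if all its vertices are marked and none of their out-neighbors outside the path is marked. This has probability at least $q^{r+2}/2$, so we can fix a marking in which at least this fraction of the paths is good. Let $K'$ be the subgraph of $K$ formed by the good paths.

An internal vertex of a good path $P$ is not adjacent to any vertex outside $P$ that lies on a good path, since either orientation of such an edge contradicts goodness. Hence one fixed transduction produces every subgraph of $K'$: it colors the desired ends and the internal vertices of the desired paths. By Fact 3, $|E(K')|=O(n^\eta|V(K)|)$, and the bound follows. □

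**Lemma 10.** *Let $\mathcal G$ be monadically dependent and $0<\varepsilon\le1$. Let $(E,F)$ have an incidence graph in $\mathcal G$ with $n$ vertices, where $n$ is sufficiently large, and put $d=\lceil n^\varepsilon\rceil$. In polynomial time, and without knowledge of $\mathcal G$, one can compute a rooted tree $T$ and bits $e(a)$ for all $e\in E$ and $a\in V(T)$ such that:*

1. *The leaves are the features, with their given entries, and all have the same depth $h\le2\lceil2/\varepsilon\rceil+2$.*
2. *For every $e$, the set $B(e)$ consisting of the root and all nodes $a$ with $e(a)\ne e(\mathrm{parent}(a))$ has size $O(d^5)$.*
3. *The ancestor relation and the relation $a\in B(e)$ are produced from the incidence graph by a transduction that depends only on $\varepsilon$.*

*Proof.* We first describe one level. Let $X\subseteq F$ and $m=|X|$. A set $S\subseteq E$ partitions $X$ into classes of features that agree on $S$. The *deviation* of an example is the sum, over all classes, of the number of its minority entries in that class. Enlarging $S$ never increases a deviation.

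Start with $S=\emptyset$, and repeat the following while the set $Z$ of examples with deviation above $d^2$ is nonempty. Consider the pairs in $X$ that differ on more than $(d/m)|Z|$ examples of $Z$. In any nonempty set of such pairs, some example separates more than a $d/m$ fraction. So we can greedily add $\lceil2(m/d)\ln m\rceil$ examples to $S$ that separate all of them. Comparing each feature with one member of its class shows that the deviations in $Z$ now sum to at most $d|Z|$. Fewer than $|Z|/d$ examples therefore remain in $Z$, and we stop after at most $\lceil1/\varepsilon\rceil$ rounds.

If $m\le d$, then $S$ stays empty and there is one class. Otherwise $|S|=O((m/d)\log n)$, and Fact 2 with $\eta=\varepsilon/4$ bounds the number of classes by $mn^{-\varepsilon/2}$.

Apply this to $X_0=F$, let $X_{j+1}$ contain one representative of each class of $X_j$, and continue. After at most $\lceil2/\varepsilon\rceil+1$ levels, one feature remains. The tree has a node $(f,j)$ for each $f\in X_j$, carrying the entries of $f$. Unless it is the root, its parent is a node for its class $K$, whose parent in turn is the representative of $K$ on level $j+1$. If $|K|\le d^3$, the class node carries the entries of the representative. Otherwise it carries the majority entries of $K$. This gives (1).

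On each level, an example $e$ is non-constant on at most $d^2$ classes. Small classes thus contribute at most $d^5$ nodes to $B(e)$, and large classes at most $2d^2$. This gives (2).

Towards (3), regard nodes as copies of features, and color the sets $X_j$, the corresponding sets $S$, and the members of large classes. Everything is then first-order definable except the majority entries. In a large class, the minority of any example has density below $1/d$. Let $t\ge4/\varepsilon$ be a fixed odd integer. The majority of $t$ independent random members is wrong for a given example with probability at most $2^td^{-t/2}<1/n$. So each large class has $t$ members, possibly repeated, whose majority is right for all examples. We mark them with $t$ further colors per level. □

**Lemma 11.** *There are an absolute constant $c$ and an algorithm for FITTING with the following property. For every monadically dependent class $\mathcal G$, it runs in time $O_{\mathcal G,k}(n^c)$ on instances whose incidence graph lies in $\mathcal G$ and has $n$ vertices.*

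*Proof.* Put $\varepsilon=1/(k(104k+53)\gamma_{2k})$ and run the construction of Lemma 10. If it does not finish within the stated depth, then $n$ is bounded in terms of $\mathcal G$ and $k$, and we use brute force.

*An order of the nodes.* Let $H$ be the graph on $V(T)$ in which two nodes are adjacent if one is an ancestor of the other or both lie in some $B(e)$. Let $I$ be the bipartite graph that joins each $e$ to $B(e)$. By Lemma 10, both graphs range over monadically dependent classes. Lemma 9 with $\eta=\varepsilon$ gives $\nabla_1(I)=O(d^{16})$.

In any subgraph of $H$, assign to each non-ancestor edge an example that witnesses it. Each example is assigned $O(d^{10})$ edges, and keeping one edge per example gives a graph whose 1-subdivision lies in $I$. Hence $H$ is $O(d^{26})$-degenerate. Applying Lemma 9 again, we get $\nabla_{4k}(H)=O(d^{104k+53})$. Fact 4 now yields an order in which every node weakly $2k$-reaches $O(n^{1/k})$ nodes.

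*A generating function.* For a tuple $\bar a$ of $k$ nodes, let $\operatorname{err}(\bar a)$ be the number of examples $e$ with $(e(a_1),\dots,e(a_k))\notin Q_e$. Define
$$\omega(\bar a)=\sum_J(-1)^{|J|}\operatorname{err}(\bar a^J),$$
where $J$ ranges over the sets of positions holding non-root nodes, and $\bar a^J$ replaces the nodes at these positions by their parents. The contribution of $e$ cancels unless all $a_p$ lie in $B(e)$. So $\omega(\bar a)\ne0$ implies that the $a_p$ are pairwise equal or adjacent in $H$.

For $\bar f\in F^k$ and $\bar\imath\in[0,h]^k$, let $\bar f[\bar\imath]$ list the ancestors of $f_1,\dots,f_k$ at depths $i_1,\dots,i_k$. Telescoping gives $\operatorname{err}(\bar f)=\sum_{\bar\imath}\omega(\bar f[\bar\imath])$. For an indeterminate $x$, it follows that
$$\sum_{\bar f\in F^k}x^{\operatorname{err}(\bar f)}=\sum_{\mathcal I\subseteq[0,h]^k}\ \sum_{\bar f\in F^k}\ \prod_{\bar\imath\in\mathcal I}\bigl(x^{\omega(\bar f[\bar\imath])}-1\bigr).$$
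The constant coefficient counts the solutions. It remains to compute the inner sum for a fixed $\mathcal I$.

*Dynamic programming.* Introduce variables $y_{p,i}$ for $p\in[k]$ and $i\in[0,h]$, where $y_{p,i}$ ranges over the nodes of depth $i$. The inner sum is the sum, over all assignments, of the product of the following factors:

- for every $p$ and $i<i'$, the indicator that $y_{p,i}$ is an ancestor of $y_{p,i'}$;
- for every $\bar\imath\in\mathcal I$, the factor $x^{\omega(y_{1,i_1},\dots,y_{k,i_k})}-1$.

Call two variables adjacent if they share a factor. The variables are covered by $k$ cliques, one for each $p$. Order pairs (node, variable) lexicographically.

Let $U$ be a connected set of variables, $u\in U$, and $a$ a node in the range of $u$. Let $\beta$ be an assignment of the neighborhood $N(U)$ that satisfies the ancestor conditions within $N(U)$ and has $(\beta(y),y)<(a,u)$ for all $y$. Consider the extensions of $\beta$ to $U$ in which $(a,u)$ is the least pair on $U$. Let $Y(U,u,a,\beta)$ be the sum, over these extensions, of the product of all factors that meet $U$. Then
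$$Y(U,u,a,\beta)=P\cdot\prod_{U'}\ \sum_{u'\in U',\ (a',u')>(a,u)}Y(U',u',a',\beta').$$
Here $U'$ ranges over the components of $U-u$, the assignment $\beta'$ is the restriction of $\beta\cup\{u\mapsto a\}$ to $N(U')$, and $P$ is the product of the factors that meet $U$ exactly in $u$. If $\beta'$ violates an ancestor condition, then $P=0$ and the entry is zero. The desired sum is the product, over the components $U$ of the set of all variables, of $\sum_{u,a}Y(U,u,a,\emptyset)$.

Suppose that $Y(U,u,a,\beta)\ne0$, and take an extension for which all factors meeting $U$ are nonzero. Because of the $k$ cliques, every $y\in N(U)$ is joined to $u$ by a path through $U$ with at most $2k$ edges. Its image is a walk in $H$ whose least node is $\beta(y)$. So $a$ weakly $2k$-reaches every value of $\beta$. Moreover, $\beta$ is determined by its deepest value for each $p$. This leaves $O(n)$ candidates for $\beta$ for each triple $(U,u,a)$.

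We thus compute $O(n^2)$ entries. Each takes $O(n)$ operations on Laurent polynomials of degree $O(n)$ with coefficients of $O(\log n)$ bits. □

We can now assemble the algorithm.

**Theorem 12.** *Let $\kappa$ be a tame data parameter and $\Gamma$ a model type. Then $\Gamma$-MMS is fixed-parameter tractable parameterized by $s+\kappa$.*

*Proof.* Compute $R_s$. By Lemma 5, it suffices to search for models over $R_s$. Go through the list provided by (M3), checking models without features directly. For a listed model $M$ with $k\ge1$ features, form the instance of FITTING on $E$ and $R_s$ with $Q_e=\{z:M(z)=\mu(e)\}$. To make the chosen features distinct, add for every $f\in R_s$ an example that is $1$ exactly on $f$. Its relation consists of the tuples with at most one $1$. The solutions are then exactly the renamings of $M$ into $R_s$ that are models for $C$.

Attaching pendant vertices and deleting vertices are transductions. By Theorem 8, these instances and their sub-instances therefore lie in a monadically dependent class that depends only on $s$ and the value of $\kappa$. Lemma 11 decides them in the required time. To find a solution, delete features one at a time as long as a solution remains. At most $k$ features survive, and we try all assignments of them. □

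The algorithm does not depend on $\kappa$ and needs no decomposition of the data. Running it for $s=0,1,2,\dots$ finds a smallest model whenever a model exists.

## 6. Tame Parameters

Let $\tau(D)$ be the largest $t$ such that the incidence graph contains a subdivision of $K_t$ with an example among its branch vertices, minimized over all ways of negating features. It is at most the diameter plus one, since we can make one example all-zero. It is also at most the treewidth plus one, and at most $4$ for planar incidence graphs. It stays bounded if every block of the incidence graph is planar or has examples of bounded degree. Such data need neither have bounded diameter nor be monadically dependent.

**Lemma 13.** *Classes of bounded diameter, classes with monadically dependent incidence graphs, and classes of bounded $\tau$ are tame.*

*Proof.* In a crossing of order $n$, the anchors differ on $n$ distinct features. This proves the first claim.

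For the second, color the inner elements of $L_\ell,\dots,L_m$ by their layers. Away from the boundary, a first-order formula can match an element of $L_{\ell+1}$ to the element of $L_\ell$ in its row. For an equality link it finds the exceptional entry. For an order link it orders $L_\ell$ by inclusion of neighborhoods and finds the place where the entries switch. Columns are treated in the same way, and (C2) lets the formula follow a cell through the layers. By coloring a set of cells we can thus define any bipartite graph from a sufficiently large crossing. This contradicts monadic dependence.

For the third, note that negating features preserves tameness, because we can homogenize whether a feature is negated. So suppose that no example is a branch vertex of a subdivided $K_t$. Then the incidence graph has no subgraph $K_{t^2,t^2}$. In a large crossing, the entries in (C1)–(C3) are therefore $1$ exactly when the compared indices are equal. One anchor is adjacent to all of $L_0$. Together with the inner elements, it yields a subdivided complete bipartite graph with $L_\ell$ on one side, and $L_m$ and the anchor on the other. For large order this contains a subdivided $K_t$ that branches at the anchor, a contradiction. □

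Classes of bounded rank-width or twin-width are monadically dependent (see [8]). Theorem 12 and Lemma 13 hence give the following.

**Corollary 14.** *For every model type $\Gamma$, the problem $\Gamma$-MMS is fixed-parameter tractable parameterized by $s$ plus any one of the diameter, the rank-width, the twin-width, and $\tau$.*

## 7. Completing the Classification

We now show that tameness is necessary. The main difficulty is that a model may put any feature, or a constant, in any position. The data alone must force the intended choices. We first achieve this for FITTING and then encode the relations in the labels.

**Lemma 15.** *Let $\mathcal D$ be a class of data sets that is not tame. There is a parameterized reduction from MULTICOLORED CLIQUE to FITTING, parameterized by $k$, such that yes-instances yield instances with a solution and no-instances yield instances without a relaxed solution. Every data set produced arises from a member of $\mathcal D$ as in (R1).*

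*Proof.* Let $m$ be least such that $\mathcal D$ contains anchored crossings of length $m$ and unbounded order. Fix a shape of length $m$ that occurs with every order.

Suppose that a feature layer $L_t$ with $2\le t\le\ell$ has an order link to a neighboring layer. Take the examples of that neighbor in the first and last row, and in the first column if it is a cell layer. They are anchors for the inner parts of $L_t,\dots,L_m$, contradicting the choice of $m$. So one of the following cases holds.

- **Case A.** For $1\le t\le\ell$, the link between $L_t$ and $L_{t+1}$ is an equality link.
- **Case B.** The number $\ell$ is odd, and $L_\ell$ and $L_{\ell+1}$ have an order link.

MULTICOLORED CLIQUE asks whether a graph with vertex classes $V_1,\dots,V_q$ has a clique with one vertex in each class. It is W[1]-hard parameterized by $q$ [14]. We may assume that $q\ge2$, that the classes are independent sets, and that any two are joined by an edge. Number the vertices and the edges, each starting from $1$, so that each $V_\alpha$ is an interval. Let $N$ be the largest number used, and take a crossing of order $n=3N+2$. Put $\Sigma=\{-1,0,1\}$ if $m$ is even, and $\Sigma=\{0\}$ otherwise.

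*The data set.* We keep the anchors, all examples of the crossing, and the following features:

- in Case A, the feature $L_t(3i)$ of every even row layer, for every edge $i$;
- the feature $L_t(3i,3j+\sigma)$ of every even cell layer, for every edge $i$, end $j$ of $i$, and $\sigma\in\Sigma$;
- if $m$ is even, the feature $L_m(3j)$ for every vertex $j$.

Suppose that in Case A the link between $L_0$ and $L_1$ is an order link. Then there is a $\theta\in\{-1,1\}$ such that $L_0(i)$ and $L_0(i+\theta)$ differ on $L_1$ exactly in row $i$. In this situation we also keep the features $L_0(3i+\theta)$, called *companions*.

All kept features are inner, and hence distinct. By negating whole layers we may assume that $e^0$ has value $(t/2)\bmod2$ on $L_t$. We then negate all companions once more. The entries are determined by the fixed shape, so the data set can be written down in polynomial time. Let $\rho(\operatorname{sgn}(j-j'))$ denote the entry between $L_{m-1}(i,j)$ and $L_m(j')$.

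*The variables.* We call the positions $1,\dots,k$ variables and give each an intended *domain*. For every ordered pair $(\alpha,\beta)$ of distinct classes and every $\sigma\in\Sigma$ there is a *track*. It has one variable $y_t$ for every layer $L_t$ with $t<m$ that contains kept features.

- In a row layer, the variable is shared by all tracks of the unordered pair $\{\alpha,\beta\}$. Its domain consists of all kept features $L_t(3i)$.
- In a cell layer, its domain consists of the kept features $L_t(3i,3j+\sigma)$ with $j\in V_\alpha$.

If there are companions, every unordered pair has a further variable $z$, whose domain is the set of companions. If $m$ is even, every class $\alpha$ has a variable $b_\alpha$, whose domain is the kept part of $L_m$. In total, $k=O(mq^2)$.

Our first constraint is the following.

**(K1)** If all features in the domain of a variable have the same value on an example, then the variable has this value there.

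*Claim. Under (K1), every variable receives a constant or a feature from its domain.*

Suppose that a variable with domain in $L_t$ receives a feature $f\in L_{t'}$. By (C4) and (K1), $f$ is constant on every example layer that is not next to $L_t$. Since $f$ is non-constant on the layers next to $L_{t'}$, either $t'=t$, or $t'\in\{0,m\}$ and $|t-t'|=2$.

The example $e^0$ separates layers at distance two, and it separates the companions from the rest of $L_0$. The one exception is that it does not separate the companions from $L_2$. For these, use the examples of $L_1$ in rows $1$ and $n$, and in column $1$ if $L_1$ is a cell layer. All companions have the same pair of unequal values there, whereas all kept features of $L_2$ have the same pair of equal values.

It remains to consider a cell variable of a track $(\alpha,\beta,\sigma)$ that receives a feature $f$ of the right layer outside its domain. If $L_{t+1}$ is a cell layer, its example in the cell of $f$ separates $f$ from the domain. Otherwise $t+1=m$, $\Sigma=\{0\}$, and $f$ has a column $3j$ with $j\notin V_\alpha$. Say $j<\min V_\alpha$, the other case being symmetric. On $L_m(3j)$ and $L_m(3j+1)$, the whole domain has value $\rho(1)$, while $f$ has values $\rho(0)$ and $\rho(-1)$. As $\rho$ is non-constant, (K1) is violated. This proves the claim.

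*The remaining constraints.* Suppose that $L_t$ and a neighboring example layer are related by (C2) or by an equality link in (C1). We say that $y_t$ *fires* at an example of that layer if its value there differs from the common value of its domain at index $1$, or $(1,1)$. Under (K1), a constant never fires, and a feature fires exactly in its own cell or its own row, respectively. If there are companions, we say that $y_0$ fires at an example of $L_1$ if $y_0$ and $z$ have the same value there.

Let $i$ be an edge between $V_\alpha$ and $V_\beta$ with end $j\in V_\alpha$. On the track $(\alpha,\beta,\sigma)$, its *designated example* in an odd layer $L_t$ with $t<m$ is $L_t(3i)$ or $L_t(3i,3j+\sigma)$. We impose the following.

**(K2)** In Case A, the variable $y_0$ of $\{\alpha,\beta\}$ may fire on $L_1$ only in rows $3i$ where $i$ is an edge between $V_\alpha$ and $V_\beta$. In Case B, the variables $y_{\ell+1}$ of all tracks of $\{\alpha,\beta\}$ agree on every example of $L_\ell$.

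**(K3)** Let $y_{t-1}$ and $y_{t+1}$ be consecutive variables of a track. If $y_{t-1}$ fires at a designated example of the track in $L_t$, then so does $y_{t+1}$.

**(K4)** If $m$ is odd, then for every $\alpha$ the variables $y_{m-1}$ of all tracks $(\alpha,\beta,0)$ agree on every example of $L_m$. If $m$ is even and $y_{m-2}$ fires at a designated example of its track $(\alpha,\beta,\sigma)$ in $L_{m-1}$, then $b_\alpha$ has value $\rho(\sigma)$ there.

Each constraint restricts the values of the variables at single examples. We let $Q_e$ consist of the tuples that satisfy all constraints at $e$, taking the intersection where examples are merged.

*Correctness.* Given a multicolored clique, assign to the variables of each track the features of the corresponding clique edge and its end. Assign to $z$ the companion of that edge, and to $b_\alpha$ the feature of the clique vertex in $V_\alpha$. Among the designated examples of a track, its variables then fire exactly at those of the clique edge, and $y_0$ fires only in the row of that edge. All constraints hold.

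Conversely, consider a relaxed solution and a pair $\{\alpha,\beta\}$. We first select an edge $i$ between $V_\alpha$ and $V_\beta$.

In Case A, the anchors and (K1) prevent $y_0$ and $z$ from being constants. Without companions, $y_0$ fires throughout its own row. With companions, $y_0$ and the negation of $z$ are distinct features of $L_0$, so they differ throughout some row of $L_1$, and $y_0$ fires there. By (K2), this row is $3i$ for an edge $i$ between the two classes.

In Case B, the examples $L_\ell(1)$ and $L_\ell(n)$ and (K1) prevent the variables $y_{\ell+1}$ from being constants. By (K2), their features have a common row $3i$. By the claim, $i$ has an end in $V_\alpha$ and an end in $V_\beta$, and each of these features is the one that belongs to $i$ on its track.

Now follow a track $(\alpha,\beta,\sigma)$, and let $j$ be the end of $i$ in $V_\alpha$. If $y_{t-1}$ fires at the designated example of $i$ in $L_t$, then so does $y_{t+1}$ by (K3). Hence $y_{t+1}$ is a feature in row $3i$. If it lies in a cell layer, the claim shows that its column is $3j+\sigma$. It therefore fires at the next designated example of $i$, if there is one. By induction, this holds along the whole track.

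If $m$ is odd, then $y_{m-1}$ has column $3j$, and (K4) shows that $j$ does not depend on $\beta$. If $m$ is even, then (K4) gives $b_\alpha$ the values $\rho(-1),\rho(0),\rho(1)$ in the columns $3j-1,3j,3j+1$. These values are not all equal, so $b_\alpha=L_m(3j)$. Again $j$ does not depend on $\beta$. The selected edges thus form a multicolored clique. □

We next define the type $\Gamma^*$. For $k\ge1$, put $c_k=2^{2^k}+k$. Let $P_0,\dots,P_{c_k-k-1}$ list all subsets of $\{0,1\}^k$ in lexicographic order. Put $P_j=\emptyset$ for $c_k-k\le j<c_k$, and $P_{c_k}=\{0,1\}^k$. For $z\in\{0,1\}^k$ and $w\in\{0,1\}^{c_k}$, let
$$G_k(z,w)=1\iff z\in P_{|w|},$$
where $|w|$ is the number of ones in $w$. A model of type $\Gamma^*$ consists of a number $k$ and a feature or constant for each input of $G_k$. Its size is $k+c_k$. Properties (M1)–(M3) are immediate, and the output is never undefined.

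**Lemma 16.** *From an instance of FITTING with data set $D$ and at least one example, one can compute in fixed-parameter time a CI $C$ such that deleting $c_k$ features from its data set gives $D$. If the instance has a solution, then $C$ has a model of type $\Gamma^*$ and size at most $k+c_k$. If $C$ has such a model, then the instance has a relaxed solution.*

*Proof.* Write $c=c_k$ and add $c$ new features. For $e\in E$, let $j_e<c-k$ satisfy $P_{j_e}=Q_e$, and create the positive examples $(e,w)$ for all $w$ with $|w|=j_e$. For one fixed $e^*\in E$, also create the positive example $(e^*,1^c)$ and the negative examples $(e^*,w)$ with $|w|=c-1$. Feeding a solution into $z$ and the new features into $w$ gives a model for $C$.

Conversely, let $M$ be a model for $C$ of size at most $k+c$. The negative examples force $M$ to use all $c$ new features. Since $k'+c_{k'}<c$ for $k'<k$, the model is built from $G_k$, and at least $c-k$ new features feed inputs of $w$.

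Suppose that some new feature feeds no input of $w$. Then $(e^*,1^c)$ and the negative example that is $0$ on this feature induce the same vector $w$, and $|w|\ge c-k$. For such $w$ the value of $G_k$ does not depend on $z$, a contradiction. So the inputs of $w$ are exactly the new features, in some order.

Among the inputs of $z$, replace each new feature by the constant $0$. For every $e$, some vector $w$ with $|w|=j_e$ vanishes on these at most $k$ features. Since $M$ accepts $(e,w)$, the modified inputs satisfy $Q_e$. They form a relaxed solution. □

**Theorem 17.** *If $\kappa$ is a regular data parameter that is not tame, then $\Gamma^*$-MMS is W[1]-hard parameterized by $s+\kappa$.*

*Proof.* Choose $t$ such that $\{D:\kappa(D)\le t\}$ is not tame, and apply Lemmas 15 and 16 with $s=k+c_k$. The resulting data set arises from a member of this class by one application of (R1) and $c_k$ applications of (R2). Its parameter is thus at most the $(c_k+1)$-fold iterate of $g$ at $t$. Hence $s+\kappa$ is bounded by a computable function of $q$. □

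Theorems 12 and 17 together prove the Main Theorem. As an application, two plausible weakenings of $\delta$ do not support a general framework.

**Corollary 18.** *$\Gamma^*$-MMS is W[1]-hard parameterized by $s+\kappa$ if $\kappa$ is*

- *the minimum, over $Z\subseteq E$, of $|Z|$ plus the diameter of $(E\setminus Z,F)$, or*
- *the maximum, over $e,e'\in E$, of the rank-width of the data restricted to $\delta(e,e')$.*

*Proof.* Both parameters are regular. For (R2), note that adding a feature at most doubles $Z$ and adds at most one feature to each difference set. Now take features $a_i,b_j$ and, writing examples as their sets of ones, the examples $\{a_i,b_j\}$, $\emptyset$, and $\{a_1,\dots,a_n\}$. They form an anchored crossing of length $2$ and order $n$. The first parameter is at most $5$. Every difference set contains at most two features $b_j$, and deleting these and the last example leaves a star forest. So the second parameter is bounded as well, and Theorem 17 applies. □

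## 8. Conclusion

We have classified the regular parameters of binary data under which smallest models can be learned in fixed-parameter time for all model types satisfying (M1)–(M3). Anchored crossings are the only obstruction. In their absence, a single algorithm works: select features, and then fit a model on the monadically dependent data that remains.

Several questions are left open. An individual type, such as decision trees, may be tractable under parameters that are not tame, and its exact boundary is unknown. Our classification also does not cover parameters that depend essentially on the labels, or features with large ordered domains. Finally, it would be useful to have explicit run-times for concrete tame parameters such as $\tau$.
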